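# How Many Iterations Does the EM Algorithm Need with Rare Events?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EM algorithm is slow for a two-component Gaussian mixture whose minor class has a vanishing probability α. The existing explanation concerns its behavior near the true parameter. We follow the whole trajectory of the sample-based algorithm and find that almost all of the time is spent elsewhere. With a known common covariance, EM from a generic fixed initial value needs $(C+o_p(1))\alpha^{-5/2}$ iterations, with $C$ explicit, while its local phase takes only $O(\alpha^{-1})$. This holds under the weakest sample size condition that permits consistent estimation. For the semi-supervised algorithm started with the right orientation, one formula gives the exact iteration count for every vanishing fraction κ of labels. Labels begin to help at $\kappa\asymp\alpha^{5/2}$, even if none is positive. For $\alpha^{5/2}\ll\kappa\ll\alpha$, however, they trap a wrongly oriented run forever. With unknown and unequal covariances, we prove a lower bound of order $\min(\alpha^{-9/4},\kappa^{-1})$ for an open set of starts.

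**Keywords:** Rare Events Data, Gaussian Mixture Model, EM Algorithm, Iteration Complexity, Semi-Supervised Learning

## 1 Introduction

This article concerns the cost of learning a rare class from data that are mostly or entirely unlabeled. Fraudulent payments and diseased pixels are typical examples. As in Wang (2020), rarity is modeled by letting the probability α of the minor class tend to 0 as the sample grows. The basic model for such data is the Gaussian mixture model (GMM), and the usual way to fit it is the EM algorithm (Dempster et al., 1977).

Much is known about EM when the mixing probabilities do not vanish. Xu et al. (2016) and Daskalakis et al. (2017) proved global convergence for two equally weighted components, and Wu and Zhou (2021) gave a nearly optimal finite sample analysis. Xu et al. (2018) allowed an unknown weight when the means are symmetric. Weinberger and Bresler (2022) bounded the number of iterations in the symmetric model, with either the weight or the mean held fixed and with weights bounded away from 0. Balanov and Bendory (2026) proved global convergence of population EM for univariate location mixtures with free weights. They also showed, for three widely spread components, that escape from a saddle point can be very slow. These results do not give the running time as α → 0.

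For rare events, Naim and Gildea (2012) documented the slowdown by simulation. Li, Zhou and Wang (2024) showed that the Jacobian of the EM map at the true parameter has an eigenvalue tending to 1. They proposed a Mixed EM (MEM) algorithm and showed that a fixed fraction of labeled data improves this Jacobian; see also Sula and Zheng (2022). Two questions remain. How many iterations does EM actually need? How many labels does it take to reduce that number?

The Jacobian at the truth cannot answer either question. We show that EM first splits the major class into two nearly identical components, and then moves along a curve of almost equally good fits. This passage takes of order $\alpha^{-5/2}$ iterations, compared with $O(\alpha^{-1})$ near the truth. Several ideas behind this picture are known. Park and Ozeki (2009) identified a slow manifold of EM near coinciding components, and Dwivedi et al. (2020) quantified the slowness of over-specified fits. Katsevich and Bandeira (2023) showed that, at low signal-to-noise ratio, maximizing the likelihood amounts to matching moments one at a time. Our task is to compute the motion along the slow manifold, and to control it with sampling error from the initial value all the way to the truth.

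We make three contributions. First, for a known common covariance, we prove that sample EM recovers the rare class from a generic start, and we find its running time with the exact constant. Second, we find the exact running time of MEM for every vanishing label fraction, and a range of fractions in which labels can destroy convergence. Third, for the unrestricted model of Li, Zhou and Wang (2024), we prove a lower bound of order $\min(\alpha^{-9/4},\kappa^{-1})$. Section 2 treats unsupervised learning, Section 3 treats semi-supervised learning, and Section 4 concludes. The proofs are in the Appendix.

## 2 Unsupervised Learning

### 2.1 Problem Setup

Let $Y_i\in\{0,1\}$ be latent with $P(Y_i=1)=\alpha$. Given $Y_i=k$, let $X_i\in\mathbb R^p$ have the normal density $\phi_{\mu_k,\Sigma_k}$. We observe $N$ independent features. The dimension and the component parameters are fixed. Until Section 3.3, $\Sigma_0=\Sigma_1=\Sigma$ is known, while α and both means are unknown. Write
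$$d=\{(\mu_1-\mu_0)^\top\Sigma^{-1}(\mu_1-\mu_0)\}^{1/2}>0 .$$
Let $n$ be the total sample size, so that $n=N$ in this section. We assume the following.

**(C1)** $\alpha\to0$ and $n\alpha^2\to\infty$.

Without labels, this condition cannot be weakened. The $\chi^2$ divergence between the mixtures with weights $2\alpha$ and $\alpha$ is $O(\alpha^2)$. Hence no method estimates α with vanishing relative error when $N\alpha^2$ is bounded. See Gadat et al. (2020) for related minimax bounds.

### 2.2 The EM Algorithm

Write $\theta=(w,\nu_0,\nu_1)$ for the fitted weight and means. Let $f_\theta=w\phi_{\nu_1,\Sigma}+(1-w)\phi_{\nu_0,\Sigma}$ and $\pi_i=w\phi_{\nu_1,\Sigma}(X_i)/f_\theta(X_i)$. With a prime denoting the next iterate, the algorithm is
$$w'=\frac1n\sum_{i=1}^n\pi_i,\qquad \nu_1'=\frac{\sum_i\pi_iX_i}{\sum_i\pi_i},\qquad \nu_0'=\frac{\sum_i(1-\pi_i)X_i}{\sum_i(1-\pi_i)}. \tag{1}$$
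The same sample is used at every iteration. The initial value may depend on the data, subject to the next condition.

**(C2)** The initial value converges in probability to a fixed $(w^0,\nu_0^0,\nu_1^0)$ with $0<w^0<1$.

We call the start *positively* or *negatively oriented* according to the sign of $(\nu_1^0-\nu_0^0)^\top\Sigma^{-1}(\mu_1-\mu_0)$. For almost every start this number is nonzero. Without labels, it can then be made positive by renaming the two fitted components.

Apart from its orientation, the start enters our results through one number. Run (1) from $(w^0,\nu_0^0,\nu_1^0)$ with averages replaced by expectations under the major class $N(\mu_0,\Sigma)$ alone. By Lemma 2 in the Appendix, the weights converge to a limit $\omega\in(0,1)$. If the initial weight is $1/2$ and the initial means are symmetric about the sample mean, then $\omega=1/2$ by symmetry.

### 2.3 Numerical Convergence Analysis

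Since α vanishes, the error of the weight must be measured in relative terms. For the $t$th iterate, define
$$\mathrm{err}_t=|w_t/\alpha-1|+|\nu_{0,t}-\mu_0|+|\nu_{1,t}-\mu_1|.$$
Fix $\epsilon\in(0,1)$. Let $T$ be either the first $t$ with $\mathrm{err}_t\le\epsilon$, or the first $t$ from which this inequality holds forever. Our results hold for both definitions. The following theorem is proved in Appendices A.1–A.3.

**Theorem 1.** *Assume (C1) and (C2), with a positively oriented start.*

*(a) We have*
$$\alpha^{5/2}\,T\ \to_p\ \tau^*=\frac{12}{d^6}\int_0^{\omega}\sqrt{x(1-x)}\,\mathrm dx .$$
*In particular, if $\omega=1/2$, then $T=\{3\pi/4+o_p(1)\}\,d^{-6}\alpha^{-5/2}$.*

*(b) If $t_n\to\infty$ and $\alpha^{5/2}t_n\to\tau\in[0,\tau^*)$, then $w_{t_n}\to_p w(\tau)$, where*
$$\int_{w(\tau)}^{\omega}\sqrt{x(1-x)}\,\mathrm dx=\frac{d^6\tau}{12}.$$

Theorem 1 has several consequences. First, since ε is arbitrary, EM run long enough is consistent under the minimal condition (C1). Second, the leading term does not depend on ε, so a rough answer costs as much as an accurate one. By Lemma 3, once the error is small, any further fixed reduction takes only $O(1/\alpha)$ iterations. Third, a long run that is stopped after $o(\alpha^{-5/2})$ iterations reports a weight close to ω, which carries no information about α.

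The exponent has a simple informal explanation. EM soon matches the mean and covariance of the data. While $w$ is of order 1, this forces the fitted means to be about $\alpha^{1/2}$ apart. Only the third cumulant then pushes on $w$. It is of order α in the data and of order $\alpha^{3/2}$ in the fit, and the slope of the likelihood is proportional to their product.

## 3 Semi-Supervised Learning

### 3.1 The MEM Algorithm

Suppose that $m$ further independent pairs $(X_i,Y_i)$ from the same model are observed with their labels. Put $n=N+m$ and $\kappa=m/n$. The MEM algorithm of Li, Zhou and Wang (2024) is iteration (1) over all $n$ observations, with $\pi_i$ replaced by $Y_i$ whenever $i$ is labeled. It is the EM algorithm for the joint likelihood of the two samples. Those authors let the label fraction tend to a positive constant. Because labels are expensive, we study $\kappa\to0$.

### 3.2 Numerical Convergence Analysis

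Define
$$h(x)=\frac{d^6\alpha^{5/2}}{12\sqrt{x(1-x)}},\qquad T^*=\int_\alpha^\omega\frac{\mathrm dx}{\kappa x+h(x)} .$$
The next theorem is proved in Appendices A.1–A.4.

**Theorem 2.** *Assume (C1), (C2) and $\kappa\to0$.*

*(a) If the start is positively oriented, then $T/T^*\to_p1$. If $\kappa/\alpha\to\infty$, the same holds for every start.*

*(b) Suppose that the start is negatively oriented, $\kappa/\alpha^{5/2}\to\infty$ and $\kappa/\alpha\to0$. Put $w_*=\{d^6\alpha^{5/2}/(12\kappa)\}^{2/3}$, so that $w_*/\alpha\to\infty$. Then*
$$\limsup_{t\to\infty}|w_t/w_*-1|\to_p0\qquad\text{and}\qquad P(T=\infty)\to1 .$$

Evaluating $T^*$ gives three regimes.

| Label fraction | Leading term of $T^*$ |
|---|---|
| $\kappa\ll\alpha^{5/2}$ | $\tau^*\alpha^{-5/2}$ |
| $\alpha^{5/2}\ll\kappa\lesssim\alpha$ | $\tfrac23\kappa^{-1}\log(\kappa\alpha^{-5/2})$ |
| $\alpha\lesssim\kappa\ll1$ | $\kappa^{-1}\log(1/\alpha)$ |

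Thus acceleration begins at $m\asymp N\alpha^{5/2}$ labels, far below a fixed fraction of the sample. It does not require a single labeled rare event. For example, take $N\asymp\alpha^{-9/4}$ and $m\asymp\alpha^{-1/2}$. With probability tending to 1 every label is 0, yet the running time falls to order $\alpha^{-7/4}\log(1/\alpha)$.

Part (b) shows that this gain carries a risk. From a negatively oriented start, the unlabeled data push the fitted component 1 towards the role of the major class, while the labels push its weight down. The two forces balance at $w_*$. Unsupervised EM would succeed from the same start, up to renaming the components. By part (a), the trap is absent once $m\gg N\alpha$.

### 3.3 Unknown Covariance Matrices

Now let $\Sigma_0$ and $\Sigma_1$ be arbitrary unknown positive definite matrices. The algorithm also fits covariances $S_0$ and $S_1$. We use the standard M-step, in which they are the weighted sample covariances about the updated means. The following result includes the case $m=0$ and is proved in Appendix A.5.

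**Theorem 3.** *Let $n\to\infty$, $\alpha\to0$ and $\kappa\to0$. For each $\omega_0\in(0,1/2)$ there is an $\eta>0$, not depending on $n$, with the following property. Suppose that the initial value is the output of an M-step and satisfies $w_0\in[\omega_0,1-\omega_0]$ and $|\nu_1-\nu_0|+\|S_1-S_0\|\le\eta$ with probability tending to 1. If*
$$t_n\{(\alpha+n^{-1/2})^{9/4}+\kappa\}\to0,$$
*then $P(|w_t-w_0|\le\omega_0/2\text{ for all }t\le t_n)\to1$.*

The theorem covers initialization by a random partition of the sample. It also covers the first iterate from a fixed value whose two components are close enough. Under (C1), neither fitted weight can approach α in fewer than order $\min(\alpha^{-9/4},\kappa^{-1})$ iterations. Hence a long plateau is present whatever the covariances are.

## 4 Concluding Remarks

With rare events, the running time of EM is determined by a plateau far from the true parameter. For a known common covariance, we have found its exact length and its exact dependence on the number of labels.

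Several questions remain. Theorem 3 is only a lower bound, and we do not claim that the exponent $9/4$ is sharp. Theorem 2 does not describe negatively oriented starts when $\kappa=O(\alpha^{5/2})$ or $\kappa\asymp\alpha$. Finally, all our results are limits with $p$ and $d$ fixed. A separation or dimension that grows with $1/\alpha$ would need a different analysis.

## Appendix

### A.1 Preliminaries

Theorem 1(a) is the case $m=0$ of Theorem 2(a), so we allow labels throughout. In A.1–A.4, an affine change of variables gives $\mu_0=0$, $\Sigma=I$ and $\mu_1=\Delta$ with $|\Delta|=d$. Passing to subsequences, we assume $\alpha/(\alpha+\kappa)\to\gamma\in[0,1]$.

Each argument uses finitely many $O_p$ and $o_p$ bounds, all uniform in the parameter. We work on an event of probability arbitrarily close to 1 on which they hold as deterministic bounds. They then apply to all iterations at once. The letters $c$ and $C$ denote positive constants.

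Let $\bar X$ be the mean of all $n$ features and put $x_i=X_i-\bar X$. Let $P_n$ and $P_N$ denote averages over all $x_i$ and over the unlabeled $x_i$, respectively. Let Φ denote expectation over $Z\sim N(0,I)$. After one iteration,
$$\nu_1=\bar X+(1-w)\delta,\qquad \nu_0=\bar X-w\delta,\qquad\text{where }\delta=\nu_1-\nu_0 .$$
So the state is $(w,\delta)$. Write
$$u=w(1-w),\quad r=|\delta|,\quad v=ur^2,\quad s=\delta^\top x,\quad b=\operatorname{logit}w-(1-2w)r^2/2 .$$
The posterior probability is $\pi(x)=\sigma(b+s)$, where σ is the logistic function. Put $\sigma_j=\sigma^{(j)}(b)$. Then
$$\sigma_2=\sigma_1(1-2\sigma_0),\qquad\sigma_2^2=\sigma_1^2(1-4\sigma_1),\qquad\sigma_3=\sigma_1(1-6\sigma_1). \tag{2}$$

Let $P_\theta$ be expectation under the centered fitted mixture, and let $D=P_n-P_\theta$. Note that $D$ annihilates affine functions. Define $L(g)=n^{-1}\sum_{i\text{ labeled}}\{Y_i-\pi(x_i)\}g(x_i)$. Since $P_\theta\pi=w$ and $P_\theta(\pi x)=u\delta$, the iteration is exactly
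$$w'-w=D\pi+L(1),\qquad u'\delta'-u\delta=D(\pi x)+L(x). \tag{3}$$

Call a family $\{g_\lambda(x)\}$ *admissible* if λ ranges over a compact convex Euclidean set, and $g$ and its derivatives of order at most two in $(\lambda,x)$ are continuous and bounded by $Ce^{C|x|}$. For $y\in\mathbb R^p$, put $\Lambda_yg=Eg(Z+y)-\Phi g-y^\top\Phi\nabla g$.

**Lemma 1.** *Uniformly over an admissible family and over bounded $r$,*
$$P_ng=\Phi g+\alpha\Lambda_\Delta g+o_p(\alpha),\qquad P_\theta g=\Phi g+O(v).$$
*The first relation also holds for $P_N$.*

*Proof.* We use the following standard fact (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose a class of functions is Lipschitz in a bounded Euclidean parameter, and its envelope and Lipschitz constant have bounded second moments. Then its averages deviate from their expectations by $O_p(n^{-1/2})$ uniformly.

Apply this to $g_\lambda(\cdot-y)$ with $|y|\le1$, and note that $n^{-1/2}=o(\alpha)$. Expanding the expectation at $y=\bar X=\alpha\Delta+o_p(\alpha)$ gives the first relation. Under $P_\theta$, $x$ equals $Z$ plus an independent bounded shift with mean 0 and second moment $v$. Taylor's formula gives the second relation. ∎

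For bounded $r$, we have $\sigma_1=u\{1+O(r^2)\}$. Also $\sigma^{(1)}(b+y)/\sigma_1=e^y/(1-\sigma_0+\sigma_0e^y)^2$. Hence, for $j\ge1$, the Taylor remainder $\pi-\sum_{i<j}\sigma_is^i/i!$ is $\sigma_1r^j$ times a member of an admissible family, indexed by $\sigma_0\in[0,1]$, $r$ and $\delta/r$. Lemma 1 therefore gives, uniformly in $w$,
$$\begin{aligned}D\pi&=\tfrac12\sigma_2Ds^2+\tfrac16\sigma_3Ds^3+O\{ur^4(\alpha+v)\},\\ D(\pi x)&=\sigma_1D(sx)+\tfrac12\sigma_2D(s^2x)+O\{ur^3(\alpha+v)\}.\end{aligned} \tag{4}$$
Computing the moments of $P_\theta$ exactly, we also get
$$D(sx)=(\alpha\Delta\Delta^\top-vI)\delta+o(\alpha r),\qquad Ds^3=\alpha(\delta^\top\Delta)^3-(1-2w)vr^4+o(\alpha r^3). \tag{5}$$

For sums over the labeled sample, Markov's inequality gives $n^{-1}\sum Y_i(1+|x_i|)=O_p(\kappa\alpha)$ and $n^{-1}\sum e^{C|x_i|}=O_p(\kappa)$. Moreover, $n^{-1}\sum x_i=O_p(\sqrt{\kappa/n})=o_p(\alpha\sqrt\kappa)$. Since $|\pi-w|\le Cure^{C|x|}$, it follows that
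$$L(1)=-\kappa w+O(\kappa\alpha+\kappa ur),\qquad L(x)=O(\kappa\alpha+\kappa ur)+o(\alpha\sqrt\kappa\,w). \tag{6}$$
If $\gamma<1$, then $m\alpha\ge cn\alpha^2\to\infty$, and the law of large numbers gives
$$n^{-1}\textstyle\sum Y_i=\kappa\alpha\{1+o(1)\},\qquad n^{-1}\sum Y_ix_i=\kappa\alpha\{\Delta+o(1)\}. \tag{7}$$

### A.2 The First and Last Phases

**Lemma 2.** *In the iteration (1) with averages replaced by Φ, $\delta_t$ is a positive multiple of its initial value, $\delta_t\to0$, and $w_t\to\omega\in(0,1)$. For each fixed $t$, the sample iterate converges in probability to the $t$th iterate of this recursion.*

*Proof.* Here $w'=\Phi\pi$. By Stein's identity,
$$u'\delta'=\delta\,\Phi\{\pi(1-\pi)\}=\delta\,(u'-\operatorname{Var}_\Phi\pi).$$
So the direction is preserved and $r$ does not increase. For bounded $r$, we have $u'\asymp u$ and
$$\Phi\pi-w=O(u^2r^4),\qquad \operatorname{Var}_\Phi\pi\ge r^2[\Phi\{\pi(1-\pi)\}]^2\ge cu^2r^2. \tag{8}$$
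The first bound comes from applying $\Phi-P_\theta$ to the Taylor remainder with $j=2$. The second is the Cauchy–Schwarz inequality for the covariance of π and $s$.

Thus $r-r'\ge cur^3$ and $|\operatorname{logit}w'-\operatorname{logit}w|\le Cur^4\le C(r-r')$. Hence $\operatorname{logit}w_t$ converges. Then $u$ is bounded below, which forces $r\to0$. The last claim follows from the uniform law of large numbers and $\alpha,\kappa\to0$. ∎

For the last phase, put $a=w/\alpha$, $k(y)=e^y-1-y$ and $k_1(y)=e^y-1$. Define
$$G(a,\delta)=2a\,k(\delta^\top\Delta)-a^2k(r^2).$$
Let $\mathcal B_0=(0,\infty)\times\mathbb R^p$. For $0<\gamma<1$, let $\mathcal B_\gamma$ be the subset where $\delta^\top\Delta\ge0$. Let $\mathcal B_1$ be the subset where $\delta^\top\Delta>0$ and $G>d^4/2$. All these sets are neighborhoods of $(1,\Delta)$.

**Lemma 3.** *For every compact $\mathcal K\subset\mathcal B_\gamma$ and every $\epsilon>0$, there is a $C$ such that the following holds for large $n$. If $(a_t,\delta_t)\in\mathcal K$ for some $t\ge1$, then $\mathrm{err}_j\le\epsilon$ for all $j\ge t+C/(\alpha+\kappa)$.*

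*Proof. Step 1: the limiting flow.* Let $(a,\delta)$ range over a compact set. The family $\pi/w$ is admissible and equals $e_\delta=\exp(\delta^\top x-r^2/2)$ at $w=0$. For admissible $g$, we have $P_\theta g=\Phi g+w\Lambda_\delta g+O(w^2)$. Direct calculation gives
$$\Lambda_ye_\delta=k(\delta^\top y),\qquad \Lambda_y(xe_\delta)=k(\delta^\top y)\delta+k_1(\delta^\top y)y .$$
Put $F_0=k(\delta^\top\Delta)-ak(r^2)$ and $F_1=k_1(\delta^\top\Delta)\Delta-ak_1(r^2)\delta$. Apply Lemma 1 to $P_N$, and use (7) when $\gamma<1$. Up to errors $o\{\alpha(\alpha+\kappa)\}$,
$$w'=(1-\kappa)w+\alpha wF_0+\kappa\alpha,\qquad u'\delta'=(1-\kappa)u\delta+\alpha w(F_0\delta+F_1)+\kappa\alpha\Delta .$$
Now $u'-u=(w'-w)\{1+O(\alpha)\}$. So one iteration is an Euler step of length $\alpha+\kappa$, with error $o(\alpha+\kappa)$, for
$$\frac{\mathrm da}{\mathrm d\tau}=\gamma aF_0+(1-\gamma)(1-a),\qquad \frac{\mathrm d\delta}{\mathrm d\tau}=\gamma F_1+(1-\gamma)\frac{\Delta-\delta}{a}. \tag{9}$$
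The right sides are $a\,\partial_aH$ and $a^{-1}\nabla_\delta H$, where
$$H=\gamma G/2-(1-\gamma)(a-\log a+|\delta-\Delta|^2/2).$$
Hence $H$ increases strictly along (9), except at equilibria.

*Step 2: compactness.* For $\delta\ne0$, maximizing over $a$ and applying the Cauchy–Schwarz inequality to the series of $k$ give
$$G\le k(\delta^\top\Delta)^2/k(r^2)\le k(rd)^2/k(r^2)\le k(d^2).$$
For $\gamma<1$, the superlevel sets of $H$ are therefore compact. The flow also points into the half-space $\delta^\top\Delta\ge0$ along its boundary.

For $\gamma=1$, note that $k(rd)^2/k(r^2)$ tends to $d^4/2$ as $r\to0$ and to 0 as $r\to\infty$. So, for $g_0>d^4/2$, the set $\{G\ge g_0,\ \delta^\top\Delta\ge0\}$ is a compact subset of $\mathcal B_1$, and the flow cannot leave it. In every case, $\mathcal K$ lies in a compact forward-invariant subset of $\mathcal B_\gamma$ that is a neighborhood of $(1,\Delta)$.

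*Step 3: uniqueness of the equilibrium.* For $\gamma=0$, the only equilibrium is $(1,\Delta)$. For $\gamma>0$, the second equation in (9) shows that an equilibrium in $\mathcal B_\gamma$ has $\delta=r\Delta/d$ with $r>0$. Put $g(y)=\sum_{j\ge2}c_jy^j/j!$, where $c_j=d^j-ar^j$. The equilibrium equations are
$$\gamma a\,g(r)=(1-\gamma)(a-1),\qquad \gamma a\,\dot g(r)=(1-\gamma)(r-d).$$
Suppose $r<d$. Then $\dot g(r)\le0$. Since $c_j/r^j$ increases to infinity, this forces $c_2<0$. Hence $a>1$, and so $g(r)\ge0$. Let $j_0$ be the last index with $c_j\le0$. Then
$$r\dot g(r)-j_0g(r)=\sum_{j\ge2}(j-j_0)c_jr^j/j!>0,$$
which is a contradiction. Reversing all signs excludes $r>d$. So $r=d$, and $\dot g(r)=0$ gives $a=1$.

*Step 4: conclusion.* The flow thus converges to $(1,\Delta)$ uniformly on the invariant set. Choose a small ball about $(1,\Delta)$ inside that set, and a time $\tau_0$ after which the flow stays in the concentric ball of half the radius. By Gronwall's inequality, the iterates follow the flow on $[0,2\tau_0]$ with error $o(1)$. Restarting this comparison every $\lceil\tau_0/(\alpha+\kappa)\rceil$ iterations keeps them in the full ball forever. Finally, $\mathrm{err}=|a-1|+|\delta-\Delta|+o(1)$. ∎

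### A.3 Proof of Theorems 1 and 2 when $\kappa=o(\alpha)$

Let $\zeta\in[0,1]$ be the sine of the angle between δ and Δ, and let $\zeta^0<1$ be its value at the limiting start. Put
$$z=\frac{v}{\alpha d^2},\qquad \bar\zeta=\frac{1+\zeta^0}2,\qquad z_0=\frac{1-\bar\zeta^2}2,\qquad \bar w=\frac{1+\omega}2 .$$
Fix a small $\eta>0$. Constants do not depend on η unless this is indicated. We work in the region
$$w\le\bar w,\qquad r\le\eta,\qquad z\ge z_0,\qquad\zeta\le\bar\zeta .$$
There $u\asymp w$ and $\alpha\le Cur^2$, so (6) gives $L(1)=O(\kappa u)$ and $L(x)=o(\alpha ur)$. Let ξ denote any quantity of size $O(rv)+o(\alpha)$. By (3)–(5),
$$w'-w=O(ur^2v+\kappa u),\qquad \delta'=\delta+(\alpha\Delta\Delta^\top-vI)\delta+r\xi. \tag{10}$$
In particular, the sign ς of $\delta^\top\Delta$ does not change, and
$$\begin{aligned}r'/r&=1+\alpha d^2(1-\zeta^2)-v+\xi,\\ v'/v&=1+2\alpha d^2(1-\zeta^2)-2v+\xi,\\ \zeta'&=\zeta\{1-\alpha d^2(1-\zeta^2)\}+\xi.\end{aligned} \tag{11}$$

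**Step 1: the fitted components collapse.** By Lemma 2, there is a fixed $t_0$ at which $r<\eta$, $|w-\omega|<\eta$, $\zeta=\zeta^0+o(1)$ and $z\to\infty$.

While $z>4$, (11) gives $r'\le r(1-v/2)$ and $v(1-3v)\le v'\le v(1-v)$. So $1/v$ grows by at least 1 per iteration, and this stage lasts $O(1/\alpha)$ iterations. Over the stage, $\sum rv\le2\eta$. By (10) and (11), $w$ changes by $O(\eta)$ and ζ increases by at most $O(\eta)$. Hence the iterates stay in the region. The stage ends with $3\le z\le4$ and $w=\omega+O(\eta)$.

**Step 2: the iterates reach the slow curve.** For $z\le5$, (11) reads
$$\zeta'\le\zeta-\alpha d^2\{(1-\bar\zeta^2)\zeta-C\eta\},\qquad z'=z+\alpha d^2\{2z(1-\zeta^2-z)+O(\eta)\}.$$
So the box $\{\zeta\le\bar\zeta,\ z_0\le z\le5\}$ is invariant as long as $w\le\bar w$ and $r\le\eta$. Apply first the recursion for ζ and then the one for $z$. After $O_\eta(1/\alpha)$ iterations,
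$$\zeta\le C\eta,\qquad |z-1|\le C\eta, \tag{12}$$
and these bounds persist under the same proviso. During these iterations $w$ changes by $o(1)$, by (10). Hence $r^2=O(\alpha)$, and the proviso holds. Call the resulting time $t_1$.

**Step 3: the drift along the curve.** From now on $v\asymp\alpha$. The estimates (12) are too crude to determine $w'-w$ from the first line of (4). We therefore eliminate the term $Ds^2$ exactly. Put $\beta=\sigma_2/(2\sigma_1)=(1-2w)/2+O(r^2)$. By (4) and (2),
$$D\pi-\beta D(\pi s)=\Big(\frac{\sigma_3}6-\frac{\sigma_2^2}{4\sigma_1}\Big)Ds^3+O(u\alpha r^4)=-\frac{\sigma_1}{12}Ds^3+O(u\alpha r^4). \tag{13}$$
By (3),
$$D(\pi s)+L(s)=\delta^\top(u'\delta'-u\delta)=\tfrac12(v'-v)+\tfrac12(u'-u)r^2-\tfrac12u'|\delta'-\delta|^2 .$$
By (10), the last two terms are $O(u\alpha r^4+\kappa ur^2)$. Also $v'-v=O(\alpha^2)=O(u\alpha r^2)$. Define the corrected weight
$$W=w-(1-2w)v/4=w\{1+O(r^2)\}.$$
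Substituting into (13) gives
$$W'-W=-\frac u{12}Ds^3+L(1)-\beta L(s)+O(u\alpha r^4+\kappa ur^2).$$

By (6), $L(1)-\beta L(s)=-\kappa w+O(\kappa ur)+o(u\alpha\sqrt\kappa\,r)$. The last term is negligible, because $\alpha\sqrt\kappa\,r\le\sqrt{\alpha/r}\,(\kappa+\alpha r^3)$ and $\alpha/r=O(\sqrt\alpha)$. By (5), (12) and $r^2=z\alpha d^2/u$,
$$\frac u{12}Ds^3=\frac{u\alpha d^3r^3}{12}\{\varsigma+O(\eta)\}=h(w)\{\varsigma+O(\eta)\}.$$
We conclude that
$$W'-W=-\kappa W-\varsigma h(W)+O(\eta)\{\kappa W+h(W)\}. \tag{14}$$
In particular, $W'/W=1+o(1)$. Note also that $W-w=O(\alpha)$.

**Step 4: positive orientation.** If $\varsigma=1$, then $W$ decreases by at least $c\alpha^{5/2}$ per iteration, and $w$ stays below $\bar w$. So there is a first time $t_2>t_1$ with $r>\eta$. At that time (12) still holds, $r=\eta+o(1)$ and $w\asymp\alpha/\eta^2$.

By (14), each iteration between $t_1$ and $t_2$ satisfies
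$$\int_{W'}^{W}\frac{\mathrm dx}{\kappa x+h(x)}=1+O(\eta). \tag{15}$$
We have $W_{t_1}=\omega+O(\eta)$. Both $t_1$ and the part of the integral $T^*$ below $W_{t_2}$ are $O_\eta(1/\alpha)$. This is $o(T^*)$, because $T^*\ge c/(\kappa+\alpha^{5/2})$. Summing (15) yields $t_2=\{1+O(\eta)\}T^*$. Up to time $t_2$ we have $w>2\alpha$, so $T\ge t_2$.

At time $t_2$, we have $ar^2=zd^2+o(1)$ and $\delta^\top\Delta=rd\{1+O(\eta^2)\}$. Expanding $k$ and using (12), we obtain
$$G=d^4\Big(z-\frac{z^2}2\Big)+\frac{zd^5\eta}3+O(\eta^2)=\frac{d^4}2+\frac{d^5\eta}3+O(\eta^2).$$
For small η, the state thus lies in a compact subset of $\mathcal B_1$ that does not depend on $n$. Lemma 3 gives $T\le t_2+O_\eta(1/\alpha)$. Letting $\eta\to0$ proves Theorem 1(a), and Theorem 2(a) in the present case.

For Theorem 1(b), recall that $w_t=\omega+O(\eta)$ for $t_0\le t\le t_1$. If $t_n>t_1$, sum (15) with $\kappa=0$ up to $t_n$, which is below $t_2$ for small η. Then let $\eta\to0$.

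**Step 5: negative orientation.** Under the assumptions of Theorem 2(b), $\varsigma=-1$ and $\alpha\ll w_*\ll1$. Moreover,
$$\kappa W/h(W)=(W/w_*)^{3/2}\sqrt{1-W}.$$
By (14), $W$ decreases when it is above $(1+C\eta)w_*$, at a rate bounded away from 0 for fixed $n$. It increases when it is below $(1-C\eta)w_*$. Its relative steps are $o(1)$. So it enters the band $\{1+O(\eta)\}w_*$ from above and stays there. Throughout, $r^2=O(\alpha/w_*)=o(1)$, so the region is never left and $w>2\alpha$. Letting $\eta\to0$ proves Theorem 2(b). ∎

### A.4 Proof of Theorem 2 when $\alpha=O(\kappa)$

Here $h(x)/(\kappa x)\le C(\alpha/x)^{3/2}$ on $[\alpha,\omega]$, so $T^*\sim\kappa^{-1}\log(1/\alpha)$. Fix a large $K$. We work in the region $K\alpha\le w\le\bar w=(1+\omega)/2$, $r\le2$. Constants do not depend on $K$ unless this is indicated.

**Step 1: one iteration.** Apply Lemma 1 to the Taylor remainder with $j=1$. Use $P_Nx=o(\alpha\sqrt\kappa)$, relation (7) and Stein's identity. This gives
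$$w'=(1-\kappa)\Phi\pi+\kappa\alpha\{1+o(1)\}+O(\alpha ur),\qquad u'\delta'=A\delta+B\Delta+R, \tag{16}$$
where
$$\begin{aligned}A&=(1-\kappa)\Phi\{\pi(1-\pi)\}+O(\alpha ur^2),\\ B&=\kappa\alpha+(1-\kappa)\alpha\{E\pi(Z+\Delta)-\Phi\pi\},\\ |R|&=o(\alpha ur+\alpha\sqrt\kappa\,u+\kappa\alpha).\end{aligned}$$
Here $A$ and $B$ are scalars and $A\asymp u'\asymp w$. Also
$$u'\ge(1-\kappa)(\Phi\pi)(1-\Phi\pi)\{1-C(\alpha r+\kappa\alpha)\}.$$
Together with (8), this yields $r'\le r-cur^3+C\alpha r+C\kappa\alpha/w+o(\alpha)$. Since $u\ge cK\alpha$, the term $C\alpha r$ is at most $cur^3/2$ unless $r=O(K^{-1/2})$. Therefore
$$r'\le r-cur^3+C\alpha K^{-1/2}+C\kappa\alpha/w,\qquad \log(w'/w)=-\kappa+O(ur^3+\kappa K^{-1/2}). \tag{17}$$

**Step 2: counting iterations.** By (17), there is a constant $C_1$ with two properties. In each iteration, $\log w+C_1r$ decreases by at least $\kappa(1-CK^{-1/2})$. In each iteration, $\log w-C_1r$ decreases by at most $\kappa(1+CK^{-1/2})$.

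By Lemma 2, choose a fixed $t_0$ at which $r<1$ and $we^{C_1r}<\bar w$. While the iterates remain in the region, $w_t\le e^{C_1r_j}w_je^{-\kappa(t-j)/2}$ for $t_0\le j\le t$. Hence $w$ stays below $\bar w$, and
$$\textstyle\sum\kappa w\le C,\qquad \sum\kappa\alpha/w\le C/K. \tag{18}$$
When $r\ge1$, (17) gives $r'\le r+C\kappa\alpha/w$. So $r$ stays below 2, by (18).

The region is thus left at a time $t_2$ with $cK\le a<K$ and $r\le2$. The two properties above give
$$t_2=\{1+O(K^{-1/2})\}\,\kappa^{-1}\log(1/\alpha).$$
Clearly $T\ge t_2$. If $\gamma=0$, Lemma 3 gives $T\le t_2+O_K(1/\kappa)$ for every start. Letting $K\to\infty$ finishes this case.

**Step 3: the case $\kappa\asymp\alpha$.** The same conclusion follows from Lemma 3 once we show that $\delta^\top\Delta\ge0$ at time $t_2$. Let $\mathcal C=\{\delta:\delta^\top\Delta\ge c_0rd\}$, where $c_0>0$ is half the cosine of the initial angle. This is a convex cone with Δ in its interior. We show by induction from $t_0$ that $\delta\in\mathcal C$ and $r\ge c_1\sqrt\alpha$, for a suitable fixed $c_1>0$.

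These two conditions give $B\ge\kappa\alpha+c\alpha ur$ and $|R|=o(B)$. Hence $B\Delta+R\in\mathcal C$, and so $\delta'\in\mathcal C$. They also give $r'\ge(Ar+cB)/u'\ge cr$. From (16),
$$A/u'\ge1-C(r^2+\alpha r+\kappa w+\kappa\alpha/w).$$
It follows that $r'\ge r(1-C\kappa w)$ whenever $r\le c_2\sqrt\alpha$, where $c_2$ is a small constant not depending on $c_1$. By (18), $r$ cannot fall below a fixed multiple of $c_2\sqrt\alpha$. Taking $c_1$ small enough closes the induction. ∎

### A.5 Proof of Theorem 3

The algorithm is affine equivariant. We may therefore standardize the features so that $P_n$ has mean 0 and covariance $I$. Every M-step produces a mixture with the same two moments. Thus $D=P_n-P_\theta$ annihilates the space $\mathcal Q$ of polynomials of degree at most two. Norms of functions are taken in $L^2(\Phi)$, and Π is the projection onto $\mathcal Q^\perp$.

Put $\varepsilon=A_0(\alpha+n^{-1/2}+\kappa^{1/2})$. Repeat the argument of Lemma 1 with affine maps in place of translations. For $A_0$ large, with probability arbitrarily close to 1, we get $|P_ng-\Phi g|\le\varepsilon$ over the finitely many admissible families used below. On the same event, $n^{-1}\sum_{\text{labeled}}(1+|x_i|^2)\le A_0\kappa\le\varepsilon^2$. The other constants do not depend on $A_0$.

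Let $U$ be the set of mixtures with mean 0, covariance $I$, $w\in[\omega_0/4,1-\omega_0/4]$ and $|\nu_1-\nu_0|+\|S_1-S_0\|\le\eta_1$, where $\eta_1$ is small. On $U$, the parameters of both components are within $O(\eta_1)$ of $(0,I)$.

**Step 1: expansions.** Write $\pi=\sigma(b+s)$, where $s\in\mathcal Q$ and $s(0)=0$. On $U$, $b$ is bounded and $\|s\|\asymp|\nu_1-\nu_0|+\|S_1-S_0\|$. With $\chi=\sigma_2/(6\sigma_1)$, decompose
$$s=\ell-\chi\ell^2+q,$$
where ℓ is a linear form and $q$ is a quadratic form. The term $\chi\ell^2$ reflects the cancellation between location and scale that underlies weak identifiability (Ho and Nguyen, 2016). Define
$$\rho=\|\ell\|\,\|q\|+\|q\|^2+\|\ell\|^4,\qquad\text{so that}\quad c\|s\|^4\le\rho\le C\|s\|^2 .$$

Write $g_1\equiv g_2$ if $g_1-g_2$ is an element of $\mathcal Q$ plus $\rho^{5/4}$ times a member of a fixed admissible family with polynomial envelope. Fifth-order Taylor remainders in $s$ are $\equiv0$. So is every monomial $\ell^iq^j$ that occurs below, except $\ell^3$, $\ell q$, $q^2$ and $\ell^4$. Put $\vartheta=\sigma_1(1-\sigma_1)/36$. We collect these four monomials and use (2). The coefficient of $\ell^3$ vanishes in each of the following:
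$$\begin{aligned}\log(1+e^{b+s})&\equiv\sigma_1(\ell q+q^2/2)-\vartheta\ell^4,\\ \pi\cdot(\ell-2\chi\ell^2)&\equiv\sigma_1\ell q-4\vartheta\ell^4,\\ \pi\cdot q&\equiv\sigma_1(\ell q+q^2),\\ \pi\cdot(1+\sigma_1\ell^2/3)&\equiv\sigma_2(\ell q+q^2/2)+\vartheta_1\ell^4 .\end{aligned} \tag{19}$$
Here $\vartheta_1$ is bounded, and $\sigma_1$ and ϑ are bounded below.

The projection Π is injective on homogeneous cubics and on homogeneous quartics. By compactness, the norms of $\Pi(\ell q)$, $\Pi(q^2)$ and $\Pi(\ell^4)$ are comparable to the three terms of ρ. The first is orthogonal to the other two by parity, and the inner product of those two is $O(\rho^{5/2})$. Put $\Gamma=\Pi\log(1+e^{b+s})$ and $Q_1=\ell-2\chi\ell^2+q$. Then (19) gives
$$\|\Gamma\|\asymp\rho,\qquad \|Q_1\|\le C\rho^{1/4},\qquad \langle\Gamma,\Pi(\pi Q_1)\rangle\ge c\rho^2. \tag{20}$$

Next, $\min(\|q\|^2,\|\ell\|^4)\le(\|\ell\|\,\|q\|)^{4/3}\le\rho^{4/3}$. So one of $q^2$ and $\ell^4$ is $\equiv0$. In either case, the second and third lines of (19) span the two remaining monomials, with bounded coefficients. Subtracting a suitable combination from the fourth line, we find $Q_2\in\mathcal Q$ with
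$$\pi\cdot(1-Q_2)\equiv0,\qquad\|Q_2\|\le C\rho^{1/4}. \tag{21}$$

**Step 2: the likelihood.** Let $\psi=\log(f_\theta/\phi_{0,I})$. Then $\psi=\Gamma+Q_0$ for some $Q_0\in\mathcal Q$. We have both $|\psi|\le C\eta_1(1+|x|^2)$ and $|\psi|\le C(\rho+\|Q_0\|)(1+|x|)^C$. Hence
$$\|e^\psi-1-\psi\|\le C\eta_1(\rho+\|Q_0\|).$$
Both $e^\psi-1$ and Γ are orthogonal to $\mathcal Q$. Projecting onto $\mathcal Q$ gives $\|Q_0\|\le C\eta_1\rho$. Consequently,
$$\|e^\psi-1-\Gamma\|\le C\eta_1\rho,\qquad -\Phi\psi=\Phi(e^\psi-1-\psi)=\tfrac12\|\Gamma\|^2+O(\eta_1\rho^2). \tag{22}$$
In particular, $Dg=O(\varepsilon+\rho)$ for the admissible $g$ under consideration.

Let $\mathcal L$ be the log-likelihood of both samples. Then
$$n^{-1}\mathcal L-P_n\log\phi_{0,I}=P_n\psi+O(\varepsilon^2)=\Phi\psi+O(\varepsilon\rho+\varepsilon^2).$$
For a suitable constant $C_0$, it follows that
$$V:=P_n\log\phi_{0,I}-n^{-1}\mathcal L+C_0\varepsilon^2\ \asymp\ \rho^2+\varepsilon^2\quad\text{on }U. \tag{23}$$

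**Step 3: one iteration.** The linear functional $M(Q)=P_\theta(\pi Q)$ on $\mathcal Q$ determines θ smoothly, and $M(1)=w$. It is updated by $M'(Q)-M(Q)=D(\pi Q)+L(Q)$, where $|L(Q)|\le CA_0\kappa\|Q\|$. Let $J$ be the norm of $M'-M$. Then $|w'-w|\le J\le C(\rho+\varepsilon)$.

The complete-data model is an exponential family. So the gain in the EM surrogate, divided by $n$, is the Kullback–Leibler divergence of the new joint law of $(X,Y)$ from the old one. This divergence is at least $cJ^2$, because the variables $YQ(X)$ with $\|Q\|\le1$ have bounded second moments under both laws. Therefore
$$V-V'\ge cJ^2. \tag{24}$$
By (20) and (22), $D(\pi Q_1)=D\{\Pi(\pi Q_1)\}\le C\varepsilon\rho-c\rho^2$. Hence, for a large constant $C_2$,
$$J\ge c\rho^{7/4}\ge cV^{7/8}\qquad\text{whenever }\rho\ge C_2\varepsilon. \tag{25}$$
Finally, applying $D$ to (21) gives
$$|w'-w|\le C\{\rho^{1/4}J+(\varepsilon+\rho)\rho^{5/4}+A_0\kappa\}. \tag{26}$$

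**Step 4: summation.** Suppose for now that the iterates stay in $U$. Until the first time that $\rho<C_2\varepsilon$, we use the Łojasiewicz argument for descent methods (Absil et al., 2005). By (24) and (25), $J\le C(V^{1/8}-V'^{1/8})$. So $w$ moves in total by at most $C(\eta^{1/2}+\varepsilon^{1/4})$ during this stage.

From that time on, (23) and (24) give $\rho\le C\varepsilon$ and $\sum J^2\le C\varepsilon^2$. By (26) and the Cauchy–Schwarz inequality, $t_n$ further iterations move $w$ by at most
$$C\varepsilon^{5/4}\sqrt{t_n}+C(\varepsilon^{9/4}+A_0\kappa)\,t_n=o(1).$$
The total movement is below $\omega_0/2$ when η is small and $n$ is large.

It remains to verify that the iterates stay in $U$ up to time $t_n$. Suppose they do so up to time $t<t_n$. Then $|w_t-w_0|\le\omega_0/2$. Since $V$ does not increase, $\rho_t\le C(\eta^2+\varepsilon)$. So the two components differ by at most $C(\eta^2+\varepsilon)^{1/4}$, and the next step has size $O(\eta^2+\varepsilon)$. If η is small relative to $\eta_1$ and $\omega_0$, the next iterate is again in $U$. Induction completes the proof. ∎
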